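# Formulation Size for Optimization Problems with Multivariate Risk Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider benchmarking constraints that compare two random vectors, with $d$ criteria and $n$ scenarios, under every weight vector in the unit simplex. For each fixed $d\ge2$, and without any complexity assumption, we prove worst-case lower bounds on the size of linear formulations with arbitrary auxiliary variables. The bound is $n^{d-o(1)}$ for second-order stochastic dominance. It is also $n^{d-o(1)}$ for conditional value-at-risk at any fixed level in $(0,1)$, when unequal probabilities are allowed. It is $n^{2d-2-o(1)}$ for every spectral risk measure whose distortion is strictly concave on an interval, already with equal probabilities. In these three settings the exponents equal those of the known lists of scalar cuts, and the bounds are tight up to a factor $n^{1+o(1)}$. We also determine the exact exponents for the joint convex hulls underlying two mixed-integer cut generation models. Finally, for dominance with outcomes in $[0,1]^d$ and tolerance $\varepsilon$, we prove a lower bound of $\varepsilon^{-d/2+o(1)}$ on formulation size, and give a randomized cut generation algorithm that takes $O(n+\varepsilon^{-d/2-\gamma})$ operations for any fixed $\gamma>0$.

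*Keywords*: stochastic programming; multicriteria optimization; stochastic dominance; conditional value-at-risk; spectral risk measures; extended formulations; cut generation

## 1. Introduction

Budget allocation, relief planning and portfolio selection involve decisions whose outcomes are uncertain and are judged by several criteria. A common model of risk aversion in this setting requires the outcome to be at least as good as a benchmark under every weighting of the criteria. Dentcheva and Ruszczyński (2009) and Homem-de-Mello and Mehrotra (2009) compare the weighted outcomes by second-order stochastic dominance (SSD). Noyan and Rudolf (2013) use conditional value-at-risk (CVaR) and other coherent risk measures, which give less conservative constraints.

On a finite probability space, finitely many weight vectors suffice, and the models are solved by generating them one at a time. Each step requires a nonconvex cut generation problem, which dominates the running time (Hu et al., 2011). Küçükyavuz and Noyan (2014) address this bottleneck with stronger mixed-integer programs. They describe the convex hull of the linearization of one shortfall term, and propose studying several scenarios jointly.

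This work leaves open whether the long list of cuts is needed at all. Auxiliary variables often replace a large family of inequalities by a small one. They do so for univariate SSD (Dentcheva and Ruszczyński, 2003; Luedtke, 2008), and for the stronger multivariate order defined by concave utility functions (Armbruster and Luedtke, 2015). A similar formulation of the weighted constraints would remove cut generation altogether.

The available negative evidence is conditional. Froese et al. (2026) prove that zonotope containment, a close relative of cut generation, is hard when parameterized by the dimension. Munteanu et al. (2026) obtain an $n^d$ bound for halfspace discrepancy under a hypothesis on affine degeneracy. Several standard hypotheses behind such running-time bounds have recently been refuted (Alman and Vassilevska Williams, 2026; see also MIT Hardness Group, 2026).

In this paper, we prove unconditionally that no linear formulation is substantially smaller than the list of cuts. The table gives worst-case bounds for fixed $d\ge2$, with the unit simplex as the set of weights. The last column is new.

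| Constraint | Probabilities | Scalar cuts | Known formulation | Every formulation |
|---|---|---|---|---|
| SSD | equal or general | $O(n^d)$ | $O(n^{d+1})$ | $n^{d-o(1)}$ |
| CVaR, fixed level in $(0,1)$ | general | $O(n^d)$ | $O(n^{d+1})$ | $n^{d-o(1)}$ |
| Spectral, strictly concave on an interval | equal | $O(n^{2d-2})$ | $O(n^{2d-1}\log n)$ | $n^{2d-2-o(1)}$ |

Semidefinite formulations obey the same lower bounds with the exponents divided by four. Thus none of these constraints has a linear or semidefinite formulation of size polynomial in $n$ and $d$. For CVaR with equal probabilities we obtain the weaker linear bound $n^{d-1-o(1)}$.

The results have two consequences for modeling. First, relaxing SSD to a single CVaR constraint does not lower the exponent when probabilities are general. Second, for $d\ge4$, a single spectral measure such as the Gini measure needs a polynomially larger formulation than SSD, although SSD enforces all spectral measures at once.

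We also study the joint convex hull of all shortfall terms in the two CVaR cut generation models treated by Küçükyavuz and Noyan (2014). Its worst-case size is $n^{2d-2\pm o(1)}$ for the pairwise model and $n^{d\pm o(1)}$ for their value-at-risk model. On the positive side, we show that SSD cut generation with bounded outcomes and a fixed tolerance takes time linear in $n$.

Several ingredients come from earlier work. The rank argument in Section 3.1 follows Chan et al. (2016) and Lee et al. (2015). Encoding variables by residues goes back to Stockmeyer and Meyer (1973). Our algorithm follows the scheme of cuttings and resampling used by Matheny and Phillips (2021), with stratified sampling as in Makovoz (1996). The main new step embeds a hard matrix into risk constraints with almost no loss in the exponent. For risk measures, we make a quantile oscillate so that it acts as an additional coordinate. This is why the exponents exceed $d-1$, the dimension of the weight set.

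Section 2 reviews the definitions, and Section 3 develops the common tools. Section 4 treats SSD. Section 5 treats CVaR, spectral measures and the joint convex hulls. Section 6 concludes.

## 2. Basic Definitions and Fundamental Results

Larger outcomes are preferred. We write $[n]=\{1,\dots,n\}$ and $[u]_+=\max\{u,0\}$, and let $\Delta$ be the unit simplex in $\mathbb R^d$. The number of criteria $d\ge2$ is fixed. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$, on the risk measure and on parameters declared fixed.

The outcome $X$ and the benchmark $Y$ have realizations $x_i,y_i\in\mathbb R^d$ with probabilities $p_i$, $i\in[n]$. We identify $X$ with a point of $\mathbb R^{nd}$. Every affine function of $c\in\Delta$ has the form $c^\top x$, so we may specify a scenario by this function, which we call its *value*.

### 2.1 Risk measures

For a random variable $Z$ with distribution function $F_Z$, let $\mathrm{VaR}_\alpha(Z)=\min\{\eta:F_Z(\eta)\ge\alpha\}$. For $\alpha\in(0,1)$ (Rockafellar and Uryasev, 2002),

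$$\mathrm{CVaR}_\alpha(Z)=\max_\eta\Big\{\eta-\tfrac1\alpha\mathbb E[\eta-Z]_+\Big\}=\min\Big\{\sum_i\xi_iZ_i:\ 0\le\xi_i\le\tfrac{p_i}{\alpha},\ \sum_i\xi_i=1\Big\}.\tag{1}$$

The maximum is attained at every $\eta$ with $\mathbb P(Z<\eta)\le\alpha\le\mathbb P(Z\le\eta)$. For such an $\eta$, the minimum is attained at every feasible $\xi$ that equals $p_i/\alpha$ where $Z_i<\eta$ and vanishes where $Z_i>\eta$.

A *distortion* is a continuous, concave, nondecreasing function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. It defines the *spectral risk measure* $\rho_\varphi(Z)=\int_0^1\mathrm{VaR}_u(Z)\,d\varphi(u)$ (Acerbi, 2002). We use the following standard facts.

- We have $\rho_\varphi(Z+a)=\rho_\varphi(Z)+a$ for constants $a$, and
$$\rho_\varphi(Z)-\rho_\varphi(Z')=\int_{\mathbb R}\big(\varphi(F_{Z'}(s))-\varphi(F_Z(s))\big)\,ds.\tag{2}$$
- Each ordering of the scenarios defines a linear function of $Z$. In it, a scenario of probability $p$ preceded by total probability $P$ has coefficient $\varphi(P+p)-\varphi(P)$. The minimum of these functions is $\rho_\varphi(Z)$, and it is attained by every ordering that sorts $Z$ nondecreasingly.
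- A finite mixture of CVaR measures has a piecewise linear distortion, with a kink at each of its levels. The *Gini measure* $\sum_{i,k}p_ip_k\min\{Z_i,Z_k\}$ has distortion $2u-u^2$.

### 2.2 Multivariate risk constraints

Define
$$H_X(c,\eta)=\mathbb E[\eta-c^\top Y]_+-\mathbb E[\eta-c^\top X]_+ .$$
For a fixed benchmark and fixed probabilities, the sets of acceptable outcomes are
$$K_{\rm SSD}(Y)=\{X:\ H_X\ge0\text{ on }\Delta\times\mathbb R\},$$
$$K_\rho(Y)=\{X:\ \rho(c^\top X)\ge\rho(c^\top Y)\text{ for all }c\in\Delta\}.$$
SSD is equivalent to the constraints for all spectral measures $\rho$ taken together. Cut generation minimizes $H_X$, or $\rho(c^\top X)-\rho(c^\top Y)$, for a given $X$.

### 2.3 Formulations and slack matrices

A *linear formulation* of a set $K$ is a linear system, possibly with auxiliary variables, whose solution set projects onto $K$. Its size is its number of inequalities, and $\mathrm{xc}(K)$ is the least possible size. Coefficients are arbitrary real numbers and may depend on the benchmark. Similarly, $\mathrm{xc}_{\rm sdp}(K)$ is the least order of a linear matrix inequality whose solution set projects onto $K$.

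Take some points of $K$ and some linear inequalities valid for $K$, and form the matrix of slacks. Its nonnegative rank is at most $\mathrm{xc}(K)+1$, by Farkas' lemma (Yannakakis, 1991). Its positive semidefinite rank is at most $\mathrm{xc}_{\rm sdp}(K)+1$ (Gouveia et al., 2013; Fiorini et al., 2015).

We say that a quantity is *at least $n^{e-o(1)}$ in the worst case* if, for every $\gamma>0$ and all sufficiently large $n$, it is at least $n^{e-\gamma}$ for some instance with $n$ scenarios.

## 3. A Hard Slack Matrix and Its Encoding

We first identify a matrix of large rank. We then express it through periodic functions of a few linear forms.

### 3.1 The slack pattern

Fix $t\ge3$ and let $M$ be large. A *table* is a matrix $\tau\in\{0,1\}^{t\times M}$, and a *pointer* is a vector $r\in[M]^t$. Write $\tau(r)=(\tau_{1r_1},\dots,\tau_{tr_t})$.

**Definition 3.1** *Let $f:\{0,1\}^t\to\mathbb R_+$. A convex set* contains the pattern $f$ *if it has a family of points and a family of valid inequalities, one indexed by pointers and the other by tables, whose slacks are $\kappa f(\tau(r))$ for some $\kappa>0$.*

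Let $t'$ be the largest odd integer not exceeding $t$. We use two quadratics that are nonnegative on $\{0,1\}^t$:
$$f_0(s)=\Big(1-\sum_{i\le t}s_i\Big)^2,\qquad f_1(s)=\Big(\frac{t'}2-\sum_{i\le t'}s_i\Big)^2-\frac14 .$$

**Lemma 3.1** *(i) If $K$ contains the pattern $f_0+\varepsilon_0$ for a constant $\varepsilon_0\in[0,1/(2t)]$, then $\mathrm{xc}(K)=\Omega((M/\log M)^t)$.*

*(ii) If $K$ contains the pattern $f_1$, then $\mathrm{xc}_{\rm sdp}(K)=\Omega((M/\log M)^{(t-2)/4})$.*

**Proof.** (i) Suppose that
$$f_0(\tau(r))+\varepsilon_0=\sum_{k\le N}u_k(r)v_k(\tau),$$
with nonnegative factors. We may assume that $N\le M^t$, and that $\mathbb Ev_k=1$ for a uniformly random table. The left side is at most $t^2$. Hence $\sum_ku_k(r)\le t^2$ and $u_k(r)\le t^2/\max v_k$.

Put $v_k^r(s)=\mathbb E[v_k\mid\tau(r)=s]\in[0,2^t]$. For a function $g$ on $\{0,1\}^t$, let $\Phi(g)=\sum_ig(e_i)-g(0)$. For every pointer $r$,
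$$\sum_ku_k(r)\,\Phi(v_k^r)=\Phi(f_0+\varepsilon_0)=-1+(t-1)\varepsilon_0\le-\tfrac12.\tag{3}$$
The indices with $\max v_k>M^{t+1}$ contribute at least $-2^tt^2/M\ge-1/8$ to the left side.

Consider any other index $k$, and let $\delta=1/(8t^22^t)$. For a set $S$ of table positions, let $\chi_S$ be its $\pm1$ parity function. Call $S$ *large* if $|S|\le t$ and $|\mathbb Ev_k\chi_S|\ge\delta$. Let $U_k$ be the union of the large sets.

Choose large sets $S_1,\dots,S_m$ that cover $U_k$, each containing a position absent from the earlier ones. Their parities are independent uniform signs. For suitable signs, $\Psi=\sum_j\pm\chi_{S_j}$ satisfies $\mathbb Ev_k\Psi\ge m\delta$. Jensen's inequality gives
$$e^{m\delta^2}\le\mathbb Ev_ke^{\delta\Psi}\le M^{t+1}e^{m\delta^2/2}.$$
Thus $|U_k|\le tm=O(\log M)$.

Suppose that $(i,r_i)\notin U_k$ for some $i$. The Fourier expansion of $v_k^r$ shows that flipping $s_i$ changes it by at most $2^t\delta$. Therefore
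$$\Phi(v_k^r)\ge v_k^r(e_i)-v_k^r(0)\ge-2^t\delta.$$
If this held for every remaining $k$, the left side of (3) would be at least $-1/8-t^22^t\delta=-1/4$, a contradiction. So every pointer has all its positions in one of the sets $U_k$. It follows that $N\cdot O(\log M)^t\ge M^t$.

(ii) Lee et al. (2015), using the knapsack bound of Grigoriev (2001), prove the following for fixed odd $t'$. The matrix with entries $(t'/2-\sum_{j\in S}x_j)^2-1/4$, indexed by the $t'$-subsets $S\subset[M]$ and by $x\in\{0,1\}^M$, has positive semidefinite rank $\Omega((M/\log M)^{(t'-1)/4})$. It is a submatrix of ours: take tables with identical rows and pointers with distinct entries. □

### 3.2 Encoding by periodic functions

The next lemma encodes about $M^{Db}$ pointers as points of a $D$-dimensional grid of side about $M^b$.

**Lemma 3.2** *Fix $D\ge1$ and $b\ge3$, and put $t=Db$ and $L=\binom t2+D$. Fix a quadratic $f$ that is nonnegative on $\{0,1\}^t$. There is a constant $\lambda>0$ such that, for every $M$, the following exist:*

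- *nonzero vectors $a_1,\dots,a_L\in\mathbb Z_+^D$, with $\sigma_l=\|a_l\|_1$ and $\sigma=\max_l\sigma_l=O(M)$;*
- *points $z^r\in\{0,\dots,R\}^D$, where $R=O(M^b)$;*
- *even functions $h_l^\tau:\mathbb Z\to[\frac14,\frac34]$ with an odd period $Q_l=O(M^2)$. For each $l$, the period and a set of at most four possible values are independent of $\tau$.*

*With $\omega=1/(8\sigma)$, they have two properties.*

*(i) $L/2-\sum_lh_l^\tau(a_l^\top z^r)=\lambda f(\tau(r))$.*

*(ii) Let $z\in\mathbb R^D$. Suppose that $N_l\le h_l^\tau(k)$ when $a_l^\top z$ is at distance less than $2\omega$ from an integer $k$, and that $N_l=0$ when there is no such integer. Then $\sum_lN_l\le L/2$.*

**Proof.** By Bertrand's postulate there are distinct primes $q_1,\dots,q_t$ in $(2M,2^{t+1}M]$. Assign each $i\in[t]$ to a coordinate $j(i)\in[D]$, with $b$ indices per coordinate.

Define $\bar\tau_i(k)=\tau_{im}$ if $k\equiv\pm m\pmod{q_i}$ for some $m\in[M]$, and $\bar\tau_i(k)=0$ otherwise. For $z\in\mathbb Z^D$, put $s_i(z)=\bar\tau_i(z_{j(i)})$. The Chinese remainder theorem gives points $z^r$, with coordinates $O(M^b)$, such that $z^r_{j(i)}\equiv r_i\pmod{q_i}$ for all $i$. Then $s(z^r)=\tau(r)$.

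Write $f=\sum_{i<i'}f_{ii'}(s_i,s_{i'})$, and let $G\ge1$ bound the absolute values of the terms. To each pair $l=(i,i')$ assign
$$a_l=q_{i'}e_{j(i)}+q_ie_{j(i')},\qquad g_l(k)=f_{ii'}\big(\bar\tau_i(kq_{i'}^{-1}),\ \bar\tau_{i'}(kq_i^{-1})\big),$$
with inverses taken modulo $q_i$ and $q_{i'}$, respectively. The function $g_l$ is even and has period $Q_l=q_iq_{i'}$. The remaining $D$ vectors are the unit vectors, with $g_l=0$ and $Q_l=1$. For every integer point $z$,
$$\sum_lg_l(a_l^\top z)=f(s(z))\ge0.$$
Set $\lambda=1/(4LG)$ and $h_l^\tau=\frac12-\lambda g_l$. This gives (i).

For (ii), suppose first that some $a_l^\top z$ is not near an integer. Then $\sum_lN_l\le(L-1)(\frac12+\frac1{4L})<L/2$.

Otherwise, let $k_l$ be the integer near $a_l^\top z$. The unit vectors are among the $a_l$, so $z$ is within $2\omega$ of an integer point $z'$ in each coordinate. Then $|a_l^\top z'-k_l|\le2\omega(\sigma+1)<1$, and hence $k_l=a_l^\top z'$. We obtain $\sum_lN_l\le L/2-\lambda f(s(z'))\le L/2$. □

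We will produce the numbers $N_l$ by moving pairs of scenarios apart. For $h\in[\frac14,\frac34]$, define $\nu_h(u)=\min\{h,[1+h-|u|/\omega]_+\}$. This function equals $h$ for $|u|\le\omega$ and vanishes for $|u|\ge2\omega$. Moreover,
$$[u+\omega]_++[u-\omega]_+-[u+\omega(1+h)]_+-[u-\omega(1+h)]_+=-\omega\nu_h(u).\tag{4}$$

## 4. Formulations for Multivariate SSD Constraints

We first recall the standard formulation. We then give lower bounds for exact and approximate formulations, followed by the cut generation algorithm.

### 4.1 Existing formulations

It suffices to impose $H_X(c,c^\top y_l)\ge0$ for $l\in[n]$ and $c\in\Delta$ (Dentcheva and Ruszczyński, 2003). For fixed $l$, the hyperplanes $c^\top y_l=c^\top y_k$ divide $\Delta$ into cells on which this function is concave in $c$. Only the $O(n^{d-1})$ vertices of these cells need to be checked, as in Homem-de-Mello and Mehrotra (2009). This gives $O(n^d)$ cuts. Each has a formulation of size $O(n)$, so $\mathrm{xc}(K_{\rm SSD}(Y))=O(n^{d+1})$.

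### 4.2 New developments

#### 4.2.1 Exact formulations

The following construction is also used for CVaR.

**Proposition 4.1** *Apply Lemma 3.2 with $D=d$. There are integers $n_0,J=O(M^{b+2})$, a number $W=O(M^b)$, random vectors $Y$ and $X^\tau$ with $n_0$ equally likely realizations in $[-W,W]^d$, and points $(c^r,\eta^r)\in\Delta\times(-W,W)$ with the following properties.*

*(i) $X^\tau\in K_{\rm SSD}(Y)$ for every table $\tau$.*

*(ii) If $c\in\Delta$ and $\|c-c^r\|_\infty\le1/J$, then*
$$H_{X^\tau}(c,\eta^r)=\frac{\omega\lambda}{n_0}f(\tau(r)),$$
*and the set $\{i:c^\top x_i^\tau<\eta^r\}$ does not depend on $\tau$.*

*(iii) Each realization $x_i^\tau$ takes at most four values as $\tau$ varies.*

**Proof.** Put $\Lambda=dR$ and $z(c,\eta)=\Lambda c+\eta\mathbf 1$. For $u\in\mathbb R$, let $v_l(u)=(u\mathbf 1-\Lambda a_l)/\sigma_l$. Then
$$\sigma_l\big(\eta-c^\top v_l(u)\big)=a_l^\top z(c,\eta)-u.\tag{5}$$

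For each $l$ and each integer $0\le k\le\sigma_lR$, give $Y$ exactly $\sigma_l$ copies of each of the two vectors $v_l(k\pm\omega)$. Give $X^\tau$ the same number of copies of $v_l(k\pm\omega(1+h_l^\tau(k)))$. Finally, put $W_0=\Lambda+1$ and $W=W_0+\omega L/2$. Give $Y$ the two realizations $\pm W\mathbf 1$, and give $X^\tau$ the two realizations $\pm W_0\mathbf 1$.

There are $n_0=O(\sigma^2R)$ scenarios, and (iii) holds. By (4) and (5),
$$n_0H_{X^\tau}(c,\eta)=B(\eta)-\omega\sum_lN_l,\qquad N_l=\sum_{k=0}^{\sigma_lR}\nu_{h_l^\tau(k)}\big(a_l^\top z(c,\eta)-k\big).$$
Here $B$ is the contribution of the last two scenarios. It is nonnegative everywhere and equals $\omega L/2$ for $|\eta|\le W_0$.

For $-1\le u\le\sigma_lR+1$, all entries of $v_l(u)$ lie in $[-W_0,W_0]$. Thus (5) shows that $N_l\ne0$ implies $|\eta|\le W_0$. Lemma 3.2(ii) now gives (i).

Set $\eta^r=(\mathbf 1^\top z^r-\Lambda)/d\in[-R,0]$ and $c^r=(z^r-\eta^r\mathbf 1)/\Lambda\in\Delta$, so that $z(c^r,\eta^r)=z^r$. Let $J=\sigma\Lambda/\omega=8\sigma^2\Lambda$. For $c$ as in (ii), the number $a_l^\top z(c,\eta^r)$ is within $\omega$ of the integer $a_l^\top z^r$. Hence $N_l=h_l^\tau(a_l^\top z^r)$, and Lemma 3.2(i) gives the formula in (ii).

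As $\tau$ varies, each argument $k\pm\omega(1+h_l^\tau(k))$ stays on one side of $k$, at a distance between $5\omega/4$ and $7\omega/4$. It therefore never passes $a_l^\top z(c,\eta^r)$. By (5), this proves the last claim of (ii). □

**Theorem 4.1** *For fixed $d\ge2$ and equal probabilities, in the worst case*
$$\mathrm{xc}(K_{\rm SSD}(Y))\ge n^{d-o(1)},\qquad \mathrm{xc}_{\rm sdp}(K_{\rm SSD}(Y))\ge n^{d/4-o(1)}.$$

**Proof.** Fix $b$. Given a large $n$, choose $M=\Omega(n^{1/(b+2)})$ with $n_0\le n$. Add $n-n_0$ zero scenarios to $Y$ and to every $X^\tau$. This only rescales $H_{X^\tau}$.

Let $I_r$ be the set of scenarios whose value at $c^r$ is below $\eta^r$. It is the same for all $X^\tau$. The inequality
$$\sum_{i\in I_r}p_i\big(\eta^r-(c^r)^\top x_i\big)\le\mathbb E[\eta^r-(c^r)^\top Y]_+\tag{6}$$
is linear in $X$ and valid for $K_{\rm SSD}(Y)$. Its slack at $X^\tau$ is $H_{X^\tau}(c^r,\eta^r)$. Thus $K_{\rm SSD}(Y)$ contains the pattern $f$.

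Take $f=f_0$ or $f=f_1$. Up to logarithmic factors, Lemma 3.1 gives the exponents $db/(b+2)$ and $(db-2)/(4b+8)$. These tend to $d$ and $d/4$ as $b$ grows. □

#### 4.2.2 Formulations with a tolerance

For the rest of this section, outcomes lie in $[0,1]^d$. It then suffices to consider $\eta\in[0,1]$, because $H_X$ vanishes for $\eta\le0$ and is constant in $\eta$ for $\eta\ge1$.

An *$\varepsilon$-formulation* is a linear formulation of a set that contains $K_{\rm SSD}(Y)\cap[0,1]^{nd}$ and whose points all satisfy $H_X\ge-\varepsilon$.

A *shortfall sum* on a $d$-dimensional simplex, with barycentric coordinates $\zeta$, is a function
$$F(\zeta)=\ell(\zeta)+\sum_iw_i[\beta_i^\top\zeta]_+,\qquad\|\beta_i\|_\infty=1,$$
where $\ell$ is affine and the $w_i$ may have either sign. Its *mass* is $m=\sum_i|w_i|$. The function $F-\ell$ is bounded by $m$ in absolute value and is $m$-Lipschitz in the $\ell_1$ norm.

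**Lemma 4.1** *For every integer $k\ge2$, the simplex can be divided into $O(k^d)$ simplices, on each of which $F$ is a shortfall sum of mass at most $(d+1)m/k^2$ and with no more terms. The implied constant depends only on $d$. For fixed $k$, this takes time linear in the number of terms.*

**Proof.** We use the weighted cutting theorem (Matoušek, 1991; Chazelle, 1993). Given weighted hyperplanes and $k'\ge1$, a simplex can be divided into $O((k')^d)$ simplices, each of whose interiors meets at most a $1/k'$ fraction of the total weight. For fixed $k'$, this takes linear time.

Give the hyperplane $\beta_i^\top\zeta=0$ weight $|w_i|$. Add the grid hyperplanes $\zeta_j=1/k,\dots,(k-1)/k$ for every $j$, each with weight $m/k$. The total weight is at most $(d+2)m$. With $k'=2(d+2)k$, each piece is crossed by weight at most $m/(2k)$.

No grid hyperplane can cross a piece, so each piece has $\ell_1$ diameter at most $(d+1)/k$. Terms that do not cross a piece are affine on it. A crossing term has $|\beta_i^\top\zeta|\le(d+1)/k$ at the vertices of the piece. Renormalizing these terms gives the mass bound. □

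**Theorem 4.2** *Fix $d\ge2$.*

*(i) Every benchmark in $[0,1]^d$ has an $\varepsilon$-formulation of size $O(n\varepsilon^{-d/2})$, consisting of $O(\varepsilon^{-d/2})$ cuts and the bounds on $X$.*

*(ii) For every $\gamma>0$ and all sufficiently small $\varepsilon$, some benchmark in $[0,1]^d$ with at most $\varepsilon^{-1/2-\gamma}$ equally likely scenarios has no $\varepsilon$-formulation of size less than $\varepsilon^{-d/2+\gamma}$.*

**Proof.** (i) Divide $\Delta\times[0,1]$ into $d$ simplices, and apply Lemma 4.1 to $F=\mathbb E[\eta-c^\top Y]_+$ with $k=O(\varepsilon^{-1/2})$. We obtain $O(\varepsilon^{-d/2})$ pieces on which $F$ is within $\varepsilon/2$ of an affine function. Impose $H_X\ge0$ at their vertices. By convexity, $\mathbb E[\eta-c^\top X]_+$ is then at most the linear interpolant of $F$ on each piece, and hence at most $F+\varepsilon$.

(ii) Use Proposition 4.1 with $f=f_0$, and map $[-W,W]$ affinely onto $[0,1]$. The slacks of (6) become $\kappa f_0(\tau(r))$, where
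$$\kappa=\frac{\omega\lambda}{2Wn_0}=\Omega(M^{-2b-3}).$$
Choose $M=\Theta(\varepsilon^{-1/(2b+3)})$ so that $\varepsilon\le\kappa/(2t)$. After $\varepsilon$ is added to its right side, (6) is valid for every $\varepsilon$-formulation. The formulated set therefore contains the pattern $f_0+\varepsilon/\kappa$.

By Lemma 3.1, its size is at least $\varepsilon^{-db/(2b+3)}$ up to logarithmic factors. Also $n_0=O(\varepsilon^{-(b+2)/(2b+3)})$. Take $b$ large. □

#### 4.2.3 Cut generation in linear time

Evaluating all cuts in Theorem 4.2(i) separately takes $O(n\varepsilon^{-d/2})$ operations. We now replace this product by essentially a sum. Arithmetic operations, comparisons, rounding and random draws count as unit steps.

**Lemma 4.2** *Let $\delta,\pi\in(0,1)$. A shortfall sum of mass $m$ can be replaced, by sampling, with one of the same mass and $O(\delta^{-d/2}\log(2/(\delta\pi)))$ terms. With probability at least $1-\pi$, the two differ by at most $\delta m$ everywhere.*

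**Proof.** Divide the boundary of $[-1,1]^{d+1}$ into $O(\delta^{-d/2})$ cells of $\ell_\infty$ diameter at most $\sqrt\delta$. Group the terms by the cell of $\beta_i$ and the sign of $w_i$. From a group of mass $m_G$, draw $s_G=\lceil sm_G/m\rceil$ terms independently, with probabilities proportional to $|w_i|$. Give each the weight $m_G/s_G$, with the sign of the group.

At a fixed $\zeta$, the result is unbiased. The squared ranges of the independent summands add up to at most $\sum_G\delta m_G^2/s_G\le\delta m^2/s$. By Hoeffding's inequality, the error exceeds $\delta m/3$ with probability at most $2e^{-2\delta s/9}$.

Take $s=O(\delta^{-1}\log(2/(\delta\pi)))$, and apply a union bound over an $\ell_1$ net of radius $\delta/3$. The Lipschitz bound extends the estimate to the whole simplex. The number of terms is $s+O(\delta^{-d/2})$, and $d\ge2$. □

**Theorem 4.3** *Fix $d\ge2$ and $\gamma>0$. Let $X$ and $Y$ take values in $[0,1]^d$, with arbitrary probabilities, and let $\varepsilon\in(0,1/2)$. A randomized algorithm takes $O(n+\varepsilon^{-d/2-\gamma})$ operations and, with probability at least $1-\varepsilon$, returns $(c,\eta)$ with $H_X(c,\eta)\le\min H_X+\varepsilon$.*

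**Proof.** Divide $\Delta\times[0,1]$ into $d$ simplices. On each of them, $H_X$ is a shortfall sum of mass at most $2$. Fix a large integer $k$, put $\vartheta=(d+1)/k^2<1$, and let $T$ be the least integer with $2\vartheta^T\le\varepsilon/4$.

Process each simplex recursively, according to its mass $m$.

1. If $m\le\varepsilon/4$, discard the shortfall terms and minimize the affine part over the vertices.
2. Otherwise, apply Lemma 4.2 with $\delta=\varepsilon/(4Tm)$, subdivide by Lemma 4.1, and process the pieces.

Return the point with the least computed value.

The depth is at most $T$, and the number of nodes is polynomial in $1/\varepsilon$. We may therefore take $\pi=\varepsilon^{O(1)}$ so that all sampling steps succeed with probability at least $1-\varepsilon$. On each leaf, the final affine function is then within $T\cdot\varepsilon/(4T)+\varepsilon/4=\varepsilon/2$ of $H_X$. This proves the accuracy claim.

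At depth $j$ there are at most $d(Ck^d)^j$ nodes, where $C\ge1$ depends only on $d$. Each has mass at most $2\vartheta^j$. After sampling, its number of terms is at most $(\vartheta^j/\varepsilon)^{d/2}$ times a power of $\log(1/\varepsilon)$.

Grouping the terms takes linear time, and each draw takes one binary search. The work at the roots is thus $O(n+\varepsilon^{-d/2-\gamma})$. Up to logarithmic factors, the remaining work is
$$\sum_{j\le T}\big(Ck^d\vartheta^{d/2}\big)^j\varepsilon^{-d/2}=\sum_{j\le T}\big(C(d+1)^{d/2}\big)^j\varepsilon^{-d/2}.$$
The base in the last sum does not depend on $k$, while $T=O(1)+\log(1/\varepsilon)/\log(1/\vartheta)$. For sufficiently large $k$, the sum is $O(\varepsilon^{-d/2-\gamma/2})$. □

## 5. Formulations for Multivariate CVaR and Spectral Constraints

For SSD, the threshold $\eta$ provides a $d$th coordinate. A risk measure has no free threshold, and the weights range over only $d-1$ dimensions. We recover the missing coordinate, and more, from the quantiles.

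### 5.1 Existing formulations

By (1), the CVaR constraint holds if and only if
$$\mathrm{CVaR}_\alpha(c^\top X)\ge c^\top y_l-\tfrac1\alpha\mathbb E[c^\top y_l-c^\top Y]_+\qquad\text{for all }l\in[n],\ c\in\Delta.$$
The left side is concave in $c$, and the right side is affine on the cells of Section 4.1. So $O(n^d)$ scalar CVaR constraints suffice, as in Noyan and Rudolf (2013). They give a formulation of size $O(n^{d+1})$.

For a spectral measure, $\rho_\varphi(c^\top Y)$ is linear wherever the order of the values is constant. The $O(n^2)$ hyperplanes $c^\top y_i=c^\top y_k$ therefore give $O(n^{2d-2})$ sufficient weight vectors.

With equal probabilities, each scalar constraint involves minimization over the convex hull of the permutations of a fixed vector. This polytope has a formulation of size $O(n\log n)$ (Goemans, 2015; Kaibel and Pashkovich, 2013). Linear programming duality gives total size $O(n^{2d-1}\log n)$.

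### 5.2 New developments

Both main constructions use a family of lines whose median oscillates.

**Lemma 5.1** *For $A>0$ and an integer $J\ge1$, let*
$$\ell_j(s)=(-1)^j(s-2jA),\qquad j=0,\dots,2J.$$
*For $s\in[0,4JA]$, call an index $j$ with $|s-2jA|\le A$* active, *and put $u(s)=\ell_j(s)$. Then $u$ takes every value in $[-A,A]$ on each subinterval of length $4A$. Of the other $2J$ lines, $J$ have value at most $-A$ and $J$ have value at least $A$.*

**Proof.** The function $u$ is a triangular wave of period $4A$ with range $[-A,A]$. For $i\ne j$ we have $|\ell_i(s)|\ge A$. This value is negative exactly for odd $i<j$ and for even $i>j$. There are $\lfloor j/2\rfloor+(J-\lfloor j/2\rfloor)=J$ such indices. □

#### 5.2.1 A single CVaR constraint

**Theorem 5.1** *Fix $d\ge2$ and $\alpha\in(0,1)$, and let $K=K_{\mathrm{CVaR}_\alpha}(Y)$.*

*(i) With general probabilities, $\mathrm{xc}(K)\ge n^{d-o(1)}$ and $\mathrm{xc}_{\rm sdp}(K)\ge n^{d/4-o(1)}$ in the worst case.*

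*(ii) With equal probabilities, $\mathrm{xc}(K)\ge n^{d-1-o(1)}$ in the worst case.*

**Proof.** (i) Start with the vectors of Proposition 4.1, and use its values of $W$ and $J$. Put $w=\min\{\alpha,1-\alpha\}/(2J+2)$. Scale the probabilities of the existing scenarios to have total $w/2$. Add the following scenarios to $Y$ and to every $X^\tau$:

- $2J+1$ scenarios with values $\ell_j(4JWc_1)$, each of probability $w$, using Lemma 5.1 with $A=W$;
- one scenario with value $-W$ and probability $\alpha-(J+1)w$;
- one scenario with value $W$ and the remaining probability, which is positive.

Denote the new vectors by $\tilde Y$ and $\tilde X^\tau$, and write $\bar u(c)=u(4JWc_1)$. For $Z=c^\top\tilde Y$ or $Z=c^\top\tilde X^\tau$, Lemma 5.1 gives
$$\mathbb P(Z<\bar u(c))\le\alpha-w/2,\qquad\mathbb P(Z\le\bar u(c))\ge\alpha.$$
Thus $\mathrm{VaR}_\alpha(Z)=\bar u(c)$ in every case. The common scenarios cancel in (1), and
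$$\mathrm{CVaR}_\alpha(c^\top\tilde X^\tau)-\mathrm{CVaR}_\alpha(c^\top\tilde Y)=\frac{w}{2\alpha}H_{X^\tau}(c,\bar u(c))\ge0.\tag{7}$$
So every $\tilde X^\tau$ is feasible.

The function $\bar u$ takes every value in $[-W,W]$ as $c_1$ ranges over an interval of length $1/J$. Hence, for each pointer $r$, there is $\tilde c^r\in\Delta$ with $\bar u(\tilde c^r)=\eta^r$ and $\|\tilde c^r-c^r\|_\infty\le1/J$. By Proposition 4.1(ii), the value of (7) at $\tilde c^r$ is a fixed positive multiple of $f(\tau(r))$.

At $\tilde c^r$, the set of scenarios with value below $\eta^r$ does not depend on $\tau$. Its probability lies in $[\alpha-w,\alpha]$. Put $\xi_i^r=p_i/\alpha$ on this set, and assign the rest of the unit total to the active scenario. Then $\xi^r$ is feasible in (1) and optimal for every $\tilde X^\tau$. The linear inequality
$$\sum_i\xi_i^r(\tilde c^r)^\top x_i\ge\mathrm{CVaR}_\alpha((\tilde c^r)^\top\tilde Y)\tag{8}$$
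is valid, and its slack at $\tilde X^\tau$ is given by (7).

The feasible set therefore contains the pattern $f$, with $O(M^{b+2})$ scenarios. Splitting a constant scenario gives any larger number of scenarios. We conclude as in Theorem 4.1.

(ii) Apply Lemma 3.2 with $D=d-1$. Put $\Lambda=dR$ and $z(c)=\Lambda(c_1,\dots,c_{d-1})$. Every $z^r$ equals $z(c^r)$ for some $c^r\in\Delta$.

For each $l$ and each integer $0\le k\le\sigma_lR$, give $Y$ two scenarios with values $k\pm\omega-a_l^\top z(c)$. In $X^\tau$, replace $\omega$ by $\omega(1+h_l^\tau(k))$. This uses $n_0=O(M^{b+1})$ scenarios. Choose $M=\Omega(n^{1/(b+1)})$ with $n_0\le n\min\{\alpha,1-\alpha\}$, and let all other scenarios be zero.

The maximum in (1) is now always attained at $\eta=0$. Add $\omega L/(2\alpha n)$ to every value of $X^\tau$. By (4), the difference of the two CVaR values is
$$\frac{\omega}{\alpha n}\Big(\frac L2-\sum_l\sum_k\nu_{h_l^\tau(k)}(a_l^\top z(c)-k)\Big).$$
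By Lemma 3.2, this is nonnegative on $\Delta$ and is a fixed positive multiple of $f(\tau(r))$ at $c^r$.

Before the shift, the set of scenarios with negative value at $c^r$ does not depend on $\tau$. Set $\xi_i^r=p_i/\alpha$ on that set, and spread the remainder evenly over the zero scenarios. The analogue of (8) gives the pattern $f$. Lemma 3.1 yields the exponent $(d-1)b/(b+1)$, which tends to $d-1$. □

#### 5.2.2 Spectral risk measures

A spectral measure can use a different part of its distortion for each linear form $a_l$. A periodic function with about $R$ breakpoints can then be produced by about $\sqrt R$ oscillations across about $\sqrt R$ constant scenarios. This doubles the exponent $d-1$.

**Theorem 5.2** *Fix $d\ge2$.*

*(i) Let $\varphi$ be strictly concave on some interval. With equal probabilities, in the worst case*
$$\mathrm{xc}(K_{\rho_\varphi}(Y))\ge n^{2d-2-o(1)},\qquad\mathrm{xc}_{\rm sdp}(K_{\rho_\varphi}(Y))\ge n^{(d-1)/2-o(1)}.$$

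*(ii) For every $\gamma>0$ there is an $L_0$ with the following property. If $\rho$ is a fixed mixture of CVaR measures with at least $L_0$ distinct levels in $(0,1)$, then for all large $n$ some benchmark with general probabilities has $\mathrm{xc}(K_\rho(Y))\ge n^{2d-2-\gamma}$.*

**Proof.** Apply Lemma 3.2 with $D=d-1$. Define $\Lambda$, $z(c)$ and $c^r$ as in the proof of Theorem 5.1(ii). Then $a_l^\top z(c)\in[0,\sigma\Lambda]$.

*The benchmark.* Put $J=\lceil\sqrt{\sigma\Lambda}\rceil$. Let $A_l$ be the least odd multiple of $Q_l/2$ that is at least $\sqrt{\sigma\Lambda}$. In particular, $A_l$ is a half-integer. Block $l$ consists of:

- $2J+1$ scenarios with values $\ell_j(a_l^\top z(c))$, each of probability $w$, using Lemma 5.1 with $A=A_l$;
- two *markers* with constant values $k-\omega$ and $k+\omega$ for each integer $|k|<A_l$, each of probability $\theta$.

Since $b\ge3$, the blocks contain $n_1=O(M^{(b+1)/2})$ scenarios in total.

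Add a constant offset to each block so that the blocks occupy disjoint, increasing ranges for all $c\in\Delta$. We omit these offsets from the notation. The remaining probability goes to constant filler scenarios below, between and above the blocks.

Let $P_l$ be $Jw$ plus the total probability below block $l$. For the $i$th smallest marker of that block, define
$$\mu_i=\varphi(P_l+i\theta)-\varphi(P_l+(i-1)\theta),$$
$$\mu_i'=\varphi(P_l+w+i\theta)-\varphi(P_l+w+(i-1)\theta).$$
These are its coefficients when it lies below and above the active scenario, respectively. We choose the probabilities so that $\mu_i>\mu_i'$ for every marker.

For (i), take $w=\theta=1/n$. Choose $M=\Omega(n^{2/(b+1)})$ so that all blocks fit, in probability, inside an interval of strict concavity. Use fillers only below and above the blocks. Strict concavity gives $\mu_i>\mu_i'$.

For (ii), suppose that $\varphi$ has kinks $\alpha_1<\dots<\alpha_L$. Take $\theta=w/(8\max_lA_l)$ and $P_l=\alpha_l-w/2$. For small $w$, the fillers can realize these values of $P_l$. The increment $\mu_i$ is taken to the left of $\alpha_l$, and $\mu_i'$ to its right. Hence $\mu_i>\mu_i'$. Splitting a filler gives any $n\ge n_1+L+1$, so again we can take $M=\Omega(n^{2/(b+1)})$.

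*The outcomes.* Obtain $X^\tau$ from $Y$ by moving the marker at $k\pm\omega$, with index $i$, by
$$\delta_i=\pm\frac{\kappa\,h_l^\tau(k)}{\mu_i-\mu_i'}.$$
Choose $\kappa>0$, independently of $\tau$, so that all $|\delta_i|\le\omega$. The intervals swept by the markers are disjoint and lie inside $(-A_l,A_l)$.

Let $u_l$ be the value of the active scenario of block $l$. Let $\chi_i\in[0,1]$ be the fraction of the interval swept by marker $i$ that lies below $u_l$. By Lemma 5.1 and (2), moving this marker changes the risk measure by
$$\delta_i\big(\chi_i\mu_i+(1-\chi_i)\mu_i'\big)=\delta_i\mu_i'\pm\kappa h_l^\tau(k)\chi_i.$$
The changes add, because the swept intervals are disjoint. The terms $\delta_i\mu_i'$ do not depend on $c$.

Write $\chi_k^-$ and $\chi_k^+$ for the fractions of the two markers at $k$. Their difference $\chi_k^--\chi_k^+$ lies in $[0,1]$. It equals $1$ for $|u_l-k|\le\omega$ and vanishes for $|u_l-k|\ge2\omega$.

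Now add the constant $\kappa L/2-\sum\delta_i\mu_i'$, with the sum over all markers, to every value of $X^\tau$. We obtain
$$\rho_\varphi(c^\top X^\tau)-\rho_\varphi(c^\top Y)=\kappa\Big(\frac L2-\sum_lN_l\Big),\qquad N_l=\sum_{|k|<A_l}h_l^\tau(k)(\chi_k^--\chi_k^+).\tag{9}$$

*The pattern.* We have $u_l=\pm(a_l^\top z(c)-2jA_l)$, where $2A_l$ is a multiple of $Q_l$. Thus $u_l$ and $a_l^\top z(c)$ are at the same distance from the integers. If this distance is less than $2\omega$, the integer nearest to $u_l$ lies in $(-A_l,A_l)$. Moreover, $h_l^\tau$ has the same value at the two nearest integers, since it is even and $Q_l$-periodic.

Lemma 3.2 therefore applies. It shows that (9) is nonnegative on $\Delta$ and equals $\kappa\lambda f(\tau(r))$ at $c^r$.

At $c^r$, every $u_l$ is an integer, so no marker passes another scenario as $\tau$ varies. One ordering thus sorts $(c^r)^\top X^\tau$ for all tables. Consider the linear function of $(c^r)^\top X$ defined by this ordering. It is at least $\rho_\varphi((c^r)^\top Y)$ for every feasible $X$, and the slack of this inequality at $X^\tau$ is (9).

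The feasible set contains the pattern $f$, with $t=(d-1)b$. Up to logarithmic factors, Lemma 3.1 gives the exponents
$$\frac{2(d-1)b}{b+1}\qquad\text{and}\qquad\frac{(d-1)b-2}{2(b+1)}.$$
Taking $b$ large proves (i). It also proves (ii), with $L_0$ the corresponding value of $L$. □

**Corollary 5.1** *For fixed $d\ge4$ and equal probabilities, there are benchmarks for which*
$$\mathrm{xc}(K_{\rm Gini}(Y))\ge n^{d-3-o(1)}\,\mathrm{xc}(K_{\rm SSD}(Y)).$$

**Proof.** Combine Theorem 5.2(i) with the bound $O(n^{d+1})$ from Section 4.1. □

#### 5.2.3 Joint convex hulls of the shortfall terms

Küçükyavuz and Noyan (2014) treat two cut generation models for CVaR with general probabilities. The model (MIP_CVaR) of Noyan and Rudolf (2013) linearizes the shortfall between every pair of scenarios. Their own model (NewMIP_CVaR) represents the value-at-risk and linearizes the shortfalls from it. Projected onto the relevant continuous variables, the integer hulls are
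$$\mathcal P(X)=\operatorname{conv}\{(c,v):\ c\in\Delta,\ v_{ik}=[c^\top x_k-c^\top x_i]_+\text{ for all }i,k\},$$
$$\mathcal V(X)=\operatorname{conv}\{(c,\eta,v):\ c\in\Delta,\ \eta=\mathrm{VaR}_\alpha(c^\top X),\ v_i=[\eta-c^\top x_i]_+\text{ for all }i\}.$$
Lower bounds for these projections also apply to the full integer hulls.

**Theorem 5.3** *Fix $d\ge2$ and $\alpha\in(0,1)$, and allow general probabilities. We always have*
$$\mathrm{xc}(\mathcal P(X))=O(n^{2d-2}),\qquad\mathrm{xc}(\mathcal V(X))=O(n^d).$$
*In the worst case, these quantities are at least $n^{2d-2-o(1)}$ and $n^{d-o(1)}$, respectively.*

**Proof.** A polytope has a formulation whose size is its number of vertices. The map defining $\mathcal P(X)$ is affine on the cells formed by $O(n^2)$ hyperplanes in $\Delta$. This gives the first upper bound.

For the second, fix $l$ and consider the cells formed by the hyperplanes $c^\top x_l=c^\top x_i$. In the interior of a cell, the identity $\mathrm{VaR}_\alpha(c^\top X)=c^\top x_l$ holds either everywhere or nowhere. Where it holds, $(\eta,v)$ is affine in $c$. By continuity, $\mathcal V(X)$ is the convex hull of $n\cdot O(n^{d-1})$ points.

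For the lower bound on $\mathcal V$, pool the realizations of $Y$ and of all $X^\tau$ in Proposition 4.1. By part (iii), there are $O(n_0)$ of them. Give them total probability $w/2$, and add the common scenarios from the proof of Theorem 5.1(i). The value-at-risk of this pooled vector is again $\bar u(c)$.

Hence $H_{X^\tau}(c,\bar u(c))$ is a linear function of $v$, and it is nonnegative on $\mathcal V$. At the point belonging to $\tilde c^r$, its value is a fixed positive multiple of $f(\tau(r))$. So $\mathcal V$ contains the pattern $f$, now with the inequalities indexed by tables.

For $\mathcal P$, use the construction of Theorem 5.2(i) for the Gini measure. Pool the realizations of $Y$ and of all $X^\tau$ before the final constant shift. Each marker has at most five positions, so the number of scenarios grows only by a constant factor. Since
$$\min\{c^\top x_i,c^\top x_k\}=c^\top x_k-v_{ik},$$
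the left side of (9) is an affine function of $(c,v)$. Thus $\mathcal P$ also contains the pattern $f$.

Splitting scenarios gives every sufficiently large $n$. Lemma 3.1, with $b$ large, proves both bounds. □

## 6. Conclusions

We have shown that, in the worst case, auxiliary variables cannot substantially compress the scalar cuts that describe multivariate risk constraints. For fixed $d$, the exponent of the lower bound is $d$ for SSD and for CVaR with general probabilities. It is $2d-2$ for spectral measures whose distortion is strictly concave on an interval. The same constructions determine the exponents for the joint convex hulls of two cut generation models. For SSD with bounded outcomes and a tolerance, cut generation can nevertheless be done in time linear in the number of scenarios.

Our lower bounds concern formulation size rather than running time, and several gaps remain. For the three constraint families in the introduction, the upper and lower bounds differ by a factor $n^{1+o(1)}$, which is the cost of writing out one cut. We do not determine the exponent for CVaR with equal probabilities, for mixtures with a prescribed number of levels, or for semidefinite formulations. The algorithm of Section 4.2.3 has not been tested computationally.
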